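# THE COST OF NORMAL MEASUREMENT ERRORS IN ESTIMATING THE PREDICTION RULE OF AN EXPANDING TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_{t+1}=\theta(X_t)$ be a stationary series with a marginal density, where $\theta$ is an unknown uniformly expanding map of the $d$-dimensional torus with smoothness $p\ge2$. Suppose that $X_1,\dots,X_n$ are recorded with independent normal errors of known variance $\sigma^2$. For every $\sigma>0$, the map can be estimated in $L^\infty$ norm at the rate $n^{-p/(2p+d+\beta)}$, where $\beta$ does not depend on $p$ and is exponentially small in $\sigma^{-2}$ as $\sigma\to0$. For classes containing a neighborhood of the doubling map there is a lower bound of the same form. Thus Stone's rate $n^{-p/(2p+d)}$ is never attained, but its exponent is missed by only $\exp\{-\Theta(\sigma^{-2})\}$ as $\sigma\to0$. Alternatively, let $\theta$ be a circle map of degree two, expressed on the quantile scale of the series. Then the minimax $L^1$ rate over such classes is exactly $n^{-1/2}$ for every sufficiently small fixed $\sigma$, and is no better than $n^{-3/8}$ for large $\sigma$.

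**Keywords.** Local averages, errors in variables, expanding maps, optimal rates of convergence, time series prediction.

## 1. INTRODUCTION

A prediction rule serves both to forecast a series and to describe the mechanism that produces it. Truong and Stone (1987) distinguish these two purposes. They show that local averages and local medians estimate a Lipschitz rule from a mixing series at the rate that is optimal for a random sample.

When the series is measured with error, the second purpose meets a new obstacle. Each observation is used once as a response and once as a predictor, so the predictors are contaminated too. Local averages then estimate the regression of one noisy value on another, which is not the mechanism.

For a random sample the consequences are severe. A regression function of $d$ variables with smoothness $p$ can be estimated at the rate $n^{-p/(2p+d)}$ when the predictors are exact (Stone, 1980, 1982). Normal errors in the predictor, however small their fixed variance, reduce this to a power of $\log n$ (Fan and Truong, 1993).

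*Random Samples vs Expanding Series*

Suppose instead that the series is generated by an expanding map. Nearby states then have visibly different futures, so later observations carry fine information about the present state. The question studied here is how much of Stone's rate this information restores.

For small errors it restores almost all of the rate, but never all of it. At every noise level the attainable exponent tends to $1/2$ as the smoothness increases. For circle maps of degree two and small errors, the part of the mechanism that does not depend on the scale of measurement can even be estimated at the parametric rate, although it is infinite dimensional.

Earlier work is reviewed in Section 2. The results are stated in Section 3, discussed in Section 4 and proved in Section 5.

## 2. DEVELOPMENTS IN ESTIMATION FROM NOISY DETERMINISTIC SERIES

Bosq and Guégan (1995) estimated a chaotic map nonparametrically from an exactly observed orbit, and Blanke, Bosq and Guégan (2003) considered systems with noise. For parametric families with measurement errors, Pisarenko and Sornette (2004) examined moment estimators, and McGoff, Mukherjee, Nobel and Pillai (2015) proved consistency of maximum likelihood. Steinwart and Anghel (2009) obtained consistent forecasts from noisy observations. A survey is given by McGoff, Mukherjee and Pillai (2015).

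The closest work is that of Lalley (1999) and Lalley and Nobel (2006). They recovered the orbit of a hyperbolic or expansive system under small bounded errors by matching long stretches of observations. They also showed that consistent recovery is generally impossible under normal errors. Lalley and Nobel asked whether estimation remains possible when the noise cannot be removed. These papers do not determine nonparametric rates for the map under normal errors.

The method below replaces the unrecoverable state by a signed measure whose expectation is concentrated at that state. Several ingredients are borrowed. Unbiased estimation of functions of a normal mean is a standard tool for measurement errors (Stefanski, 1989). The flatness required of the weights is a nonlinear analogue of the vanishing moment conditions of Daubechies (1988). The lower bounds use comparison with an erasure channel (see Polyanskiy and Wu, 2017) and the second moment method for mixtures (see Ingster and Suslina, 2003).

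## 3. NONPARAMETRIC ESTIMATION OF THE PREDICTION RULE

Let $\mathbb T=\mathbf R^d/\mathbf Z^d$, and write $|x-x'|$ for Euclidean distance on either $\mathbb T$ or $\mathbf R^d$. A map of $\mathbb T$ and its lift to $\mathbf R^d$ are denoted by the same letter. Fix constants $1<\lambda<M$, $p\ge2$ and $M_p>0$.

ASSUMPTION 1. *The map $\theta:\mathbb T\to\mathbb T$ is differentiable and, for all $x,x',v$,*
$$\lambda|v|\le|D\theta(x)v|\le M|v|,\qquad \|D\theta(x)-D\theta(x')\|\le M|x-x'|.$$

ASSUMPTION 2. *The derivatives of $\theta$ of order $\ell=\lceil p\rceil-1$ are Hölder continuous with exponent $p-\ell$ and constant $M_p$.*

Let $\mathcal F$ be the class of maps satisfying these assumptions, supposed nonempty. Each $\theta\in\mathcal F$ has a unique invariant probability density $\pi_\theta$ (see the Appendix).

ASSUMPTION 3. *$X_0$ has density $\pi_\theta$ and $X_{t+1}=\theta(X_t)$. The observations are*
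$$Y_t=X_t+\varepsilon_t\pmod 1,\qquad t=1,\dots,n,$$
*where the $\varepsilon_t$ are $N(0,\sigma^2I)$, independent of each other and of $X_0$, and $\sigma>0$ is known.*

Estimators may depend on $\sigma$ and on the constants defining $\mathcal F$. All of these remain fixed as $n\to\infty$.

The estimator is built from local averages. Given a preliminary estimate $f$, each time $t$ is spread over the points $c$ of the finite set $f^{-L}(0)$ with signed weights
$$\psi_c(Y_t)\,\psi_{f(c)}(Y_{t+1})\cdots\psi_{f^{L-1}(c)}(Y_{t+L-1}).$$
These weights sum to one, and $L=O(\log n)$. A local average of residuals formed with them halves the error of $f$, and the step is repeated. The full definition is given in Section 5.

THEOREM 1. *Suppose that Assumptions 1–3 hold. There are positive constants $K_0,k_0$, depending only on $d,\lambda,M$, with the following property. Set*
$$\beta(\sigma)=K_0(1+\sigma^2)e^{-k_0/\sigma^2},\qquad r=\frac{p}{2p+d+\beta(\sigma)}.$$
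*For every $\sigma>0$ there are estimators $\hat\theta_n\in\mathcal F$ such that*
$$\sup_{\theta\in\mathcal F}P_\theta\big(\|\hat\theta_n-\theta\|_\infty>n^{-r}\big)=O(n^{-1}).$$

The same rate therefore holds pointwise and in every $L^q$ norm. The next result shows that some loss in the exponent is unavoidable. Let $\mathcal N$ be a standard normal variable and set
$$\beta_1(\sigma)=P\big(\mathcal N>1/(\sqrt2\,\sigma)\big).$$

THEOREM 2. *Suppose that Assumptions 1–3 hold with $\lambda<2<M$. For every $\sigma>0$,*
$$\liminf_n\ n^{p/(2p+d+\beta_1(\sigma))}\inf_{\hat\theta_n}\sup_{\theta\in\mathcal F}E_\theta\|\hat\theta_n-\theta\|_1>0.$$

Both $\log\beta(\sigma)$ and $\log\beta_1(\sigma)$ are of exact order $-\sigma^{-2}$ as $\sigma\to0$.

Now let $d=1$, and let $\mathcal F_2$ consist of the members of $\mathcal F$ of degree two, that is, with $\theta(x+1)=\theta(x)+2$. Such a lift has a unique fixed point $x_\theta$. Set
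$$F_\theta(x)=\int_{x_\theta}^x\pi_\theta,\qquad \theta^\circ=F_\theta\circ\theta\circ F_\theta^{-1}.$$
Then $\theta^\circ$ is the prediction rule on the quantile scale, and it does not depend on the lift. Two maps have the same $\theta^\circ$ exactly when they differ by an orientation preserving $C^1$ change of coordinates (compare Shub and Sullivan, 1985). If $\pi_\theta$ is uniform and $\theta(0)=0$, then $\theta^\circ=\theta$.

THEOREM 3. *Suppose that Assumptions 1–3 hold with $d=1$. There is a $\sigma_1>0$, depending only on $\lambda$ and $M$, such that for $\sigma\le\sigma_1$ there are estimators satisfying*
$$\sup_{\theta\in\mathcal F_2}\ \sup_{0\le u\le1}E_\theta|\hat\theta^\circ_n(u)-\theta^\circ(u)|=O(n^{-1/2}).$$

THEOREM 4. *Suppose that Assumptions 1–3 hold with $d=1$ and $\lambda<2<M$. Set*
$$R_n=\inf_{\hat\theta_n^\circ}\sup_{\theta\in\mathcal F_2}E_\theta\int_0^1|\hat\theta_n^\circ-\theta^\circ|.$$
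*Then $\liminf_n n^{1/2}R_n>0$ for every $\sigma>0$, and $\liminf_n n^{3/8}R_n>0$ for $\sigma\ge2^{8p}$. Both bounds remain true when the supremum is restricted to maps with $\theta^\circ=\theta$.*

## 4. DISCUSSION

For a scalar predictor whose error has a characteristic function decaying like $|t|^{-b}$, the optimal rate for a random sample is $n^{-p/(2p+1+2b)}$ (Fan and Truong, 1993). The bounds in Theorems 1 and 2 have this form. In this sense expansion turns normal errors into errors of finite order, and the order vanishes exponentially fast as the noise decreases.

Theorems 2 and 3 locate the difficulty for circle maps of degree two under small noise. The maps used to prove Theorem 2 are all smooth changes of coordinates of the doubling map, whereas everything invariant under such changes is determined by $\theta^\circ$. The nonparametric rate is thus due to the unknown scale of measurement. Theorem 4 shows that the parametric rate for $\theta^\circ$ is lost when the noise is large.

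Several questions are not settled here. The bounds $\beta$ and $\beta_1$ do not coincide, so the exact exponent for $\theta$ at a given $\sigma$ remains unknown. So does the noise level at which the rate $n^{-1/2}$ is lost. The estimators are not adaptive, and no claim is made about their computational cost. The proofs use expansion in every direction and do not cover maps with contracting directions or critical points.

## 5. PROOF OF THEOREMS

Constants $C$ depend only on $d,\lambda,M$. Constants $C'$ may also depend on $p,M_p,\sigma$. This distinction is what makes $\beta$ independent of $p$.

Set $\eta=1/M$ and $Jf=|\det Df|$. The lift of $f\in\mathcal F$ is a diffeomorphism whose inverse has Lipschitz constant at most $1/\lambda$. Hence each fibre $f^{-1}(z)\subset\mathbb T$ has at most $M^d$ points, any two of them are at least $\eta$ apart, and
$$\operatorname{dist}(x,f^{-1}(z))\le|f(x)-z|/\lambda.\tag{5.1}$$

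Set $\mathcal L_fg(z)=\sum_{x\in f^{-1}(z)}g(x)/Jf(x)$ and $\rho_1=(1+1/\lambda)/2$. Write $\|g\|_{\rm Lip}$ for the supremum norm plus the Lipschitz constant. By Lemma A of the Appendix there is a $\rho\in(\rho_1,1)$, depending only on $d,\lambda,M$, such that
$$\|\mathcal L_f^kg-\pi_f\textstyle\int g\|_\infty\le C\rho^k\|g\|_{\rm Lip},\qquad \pi_f\ge1/C,\qquad\|\pi_f\|_{\rm Lip}\le C.\tag{5.2}$$

If $\theta,f\in\mathcal F$ and $\|\theta-f\|_\infty\le\delta<1/4$, choose lifts so that $\Delta=\theta-f$ is periodic and bounded by $\delta$. The Landau–Kolmogorov inequality gives
$$\|D\Delta\|_\infty\le\delta_1:=M'\delta^{1-1/p},\tag{5.3}$$
where $M'\ge1$ depends only on $d,p,M_p$. The symbols $\Delta,\delta,\delta_1$ keep this meaning throughout.

**Lemma 1.** *Suppose that $N\ge1$ and $N\delta_1\le1$. The composition of lifts $H=f^{-N}\circ\theta^N$ defines a diffeomorphism of $\mathbb T$, and*
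$$|f^jH(x)-\theta^j(x)|\le\delta/(\lambda-1)\quad(0\le j\le N),\qquad|\log JH|\le CN\delta_1.$$
*Both $\pi_\theta$ and the density of $H(X_0)$ are within $C(N\delta_1+\rho^N)$ of $\pi_f$.*

**Proof.** Since $\Delta$ is periodic, $H$ commutes with integer translations. The distances $u_j=|f^jH(x)-\theta^j(x)|$ satisfy $u_N=0$ and $\lambda u_j\le u_{j+1}+\delta$, which gives the first bound. The second follows from $JH(x)=\prod_{j<N}J\theta(\theta^jx)/Jf(f^jHx)$.

The map $H$ carries $\theta^{-N}(z)$ onto $f^{-N}(z)$, so $|\log(\mathcal L^N_\theta1/\mathcal L_f^N1)|\le CN\delta_1$. Now use (5.2), noting that the density of $H(X_0)$ at $H(x)$ is $\pi_\theta(x)/JH(x)$. ∎

Let $\mathcal G_s$ be the $\sigma$-field generated by $X_s,\varepsilon_s,\varepsilon_{s+1},\dots$. It decreases with $s$, and $Y_s,Y_{s+1},\dots$ are $\mathcal G_s$-measurable.

**Lemma 2.** *Let $G_t=G(Y_t,\dots,Y_{t+w-1})$, where $|G|\le b$. For $k\ge w$,*
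$$|E(G_t\mid\mathcal G_{t+k})-EG_0|\le C'bM^w\rho^k.\tag{5.4}$$
*Suppose also that $w\le C\log n$ and $EG_0^2\le v$. Let $\bar G$ be the average of $G_t$ over $n'\le n$ times $t<s$ that are separated from each other and from $s$ by a sufficiently large multiple $C'\log n$. Then*
$$P(|\bar G-EG_0|>\alpha\mid\mathcal G_s)\le2e\exp\{-\tfrac14n'\min(\alpha^2/v,\ \alpha/b)\}.\tag{5.5}$$

**Proof.** Because the errors are normal, $g(x)=E(G_0\mid X_0=x)$ satisfies $\|g\|_{\rm Lip}\le C'bM^w$. The conditional expectation in (5.4) is $\mathcal L_\theta^k(\pi_\theta g)/\pi_\theta$ evaluated at $X_{t+k}$, so (5.2) applies.

For $|u|\le1/(2b)$, apply (5.4) to $\exp\{u(G_t-EG_0)\}$. With the stated spacing, its conditional expectation is at most $1+u^2v+1/n$. Condition successively, starting with the earliest term, and apply Markov's inequality with $|u|=\min(\alpha/(2v),1/(2b))$. ∎

Preliminary estimates will always be computed from later observations. Lemma 2 then allows them to be treated as fixed.

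**Construction of the weights.** Set $m=d+3$ and $A=(d+3)/\log(1/\rho)$. Choose $r_0\in(0,\eta/8)$ with $(1+8r_0/\eta)/\lambda\le\rho_1$, and a smooth probability density $\nu$ supported in $|x|\le r_0/2$.

Let $q_0>0$ be a small constant depending only on $d,\lambda,M$. In bounds of the form $Cq$ below, $C$ does not depend on $q_0$. Choose $\sigma_0\in(0,1]$ so that $P(|\varepsilon_0|>r_0/2)\le q_0$ for $\sigma\le\sigma_0$. Set
$$q=P(|\varepsilon_0|>r_0/2)\ \text{ if }\sigma\le\sigma_0,\qquad q=q_0\ \text{ if }\sigma>\sigma_0.$$
Let $\nu^*$ be a partial sum of the Fourier series of $\nu$ with $\|\nu^*-\nu\|_{C^m}\le q$.

Given $f\in\mathcal F$ and $z\in\mathbb T$, put $Z=f^{-1}(z)$. Let $V_c$, $c\in Z$, be the Voronoi cells of $Z$, and set $\chi_c^0=1_{V_c}*\nu$ and $\chi_c^*=1_{V_c}*\nu^*$. If $\sigma>\sigma_0$, set $\chi_c=\chi_c^0$ and $Q_c^0=\chi_c^*$. If $\sigma\le\sigma_0$, set
$$\chi_c(x)=E\big[\chi_c^0(x+\varepsilon_0)\ \big|\ |\varepsilon_0|\le r_0/2\big],\qquad Q_c^0(x)=E\chi_c^*(x+\varepsilon_0).$$
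In both cases the $\chi_c$ form a partition of unity with $C^m$ norms at most $C$. Also $Q_c^0-\chi_c$ is the convolution of $1_{V_c}$ with a fixed function of $C^m$ norm at most $Cq$.

Let $\mathcal I_Z$ be the interpolation operator of Lemma B, and define
$$Q_c=Q_c^0-\mathcal I_Z(Q_c^0-\chi_c).$$
These are trigonometric polynomials, and $\sum_{c\in Z}Q_c=1$ by linearity.

Every trigonometric polynomial $Q$ has an *unbiased version* $\psi$, satisfying $E\psi(x+\varepsilon_0)=Q(x)$. It is obtained by multiplying the Fourier coefficient at frequency $k$ by $\exp(2\pi^2\sigma^2|k|^2)$. Let $\psi_c$ be the unbiased version of $Q_c$. Then $\sum_c\psi_c=1$. Since $z=f(c)$, the notation need not show $z$.

**Lemma 3.** *If $q_0$ is sufficiently small, the following statements hold.*

*(i) If $\chi_c(x)>0$ or $\chi_c^0(x)>0$, then $|x-c|\le\rho_1|f(x)-z|$. Both functions equal one when $|x-c|\le\eta/4$.*

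*(ii) If $|x-\tilde x|\le\gamma\le q_0$ and $u=|f(\tilde x)-z|$, then*
$$\sum_c|Q_c(x)|\le1+Cq,\qquad\sum_c|Q_c(x)|\,|c-\tilde x|\le\rho u+C\gamma^m,\tag{5.6}$$
$$\sum_c|Q_c(x)-Q_c(\tilde x)|\le C\gamma(u+\gamma^{m-1}).\tag{5.7}$$

*(iii) $\sum_c|\psi_c|\le B$, where $B=1+Cq$ if $\sigma\le\sigma_0$ and $B=Ce^{C\sigma^2}$ otherwise. If $\sigma\le\sigma_0$, then*
$$|\psi_c-\chi_c^0|\le Cq,\qquad E|\psi_c(x+\varepsilon_0)|\le\chi_c(x)+Cq.$$
*If in addition $d=1$ and $c$ moves with $z$ along a branch of $f^{-1}$, then $|\partial_z\chi_c^0|\le C$ and $|\partial_z(\psi_c-\chi_c^0)|\le Cq$.*

**Proof.** (i) If $|x-c|\le\eta/4$, the ball of radius $r_0$ about $x$ lies in $V_c$. This gives the second assertion and, by (5.1), the first when $\operatorname{dist}(x,Z)\le\eta/4$. Otherwise, positivity puts $x$ within $r_0$ of $V_c$. Hence
$$|x-c|\le\operatorname{dist}(x,Z)+2r_0\le(1+8r_0/\eta)\operatorname{dist}(x,Z),$$
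and (5.1) applies again.

(ii) The function $Q_c-\chi_c$ has $C^m$ norm at most $Cq$, and its derivatives of order less than $m$ vanish on $Z$. By Taylor's theorem and (i),
$$|Q_c(x)-\chi_c(x)|\le Cq\operatorname{dist}(x,Z)^m,\qquad|DQ_c(x)|\le C\operatorname{dist}(x,Z)^{m-1}.$$
These bounds give the first part of (5.6) and also (5.7). With (i), they give $\sum_c|Q_c(\tilde x)||c-\tilde x|\le(\rho_1+Cq)u$. By (5.7), the second sum in (5.6) is therefore at most $(\rho_1+Cq+C\gamma)u+C\gamma^m$. Take $q_0$ small.

(iii) If $\sigma>\sigma_0$, the degree and coefficients of $Q_c$ are bounded by $C$. If $\sigma\le\sigma_0$, then $\chi_c^*-\psi_c$ is the unbiased version of $\mathcal I_Z(Q_c^0-\chi_c)$, which has degree at most $C$ and coefficients at most $Cq$. This gives the bounds not involving $\partial_z$.

For $d=1$, the points of $Z$ and the endpoints of the cells are $C^1$ functions of $z$ with derivatives at most one in absolute value. The last assertion follows by differentiating the convolutions and using Lemma B. ∎

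For $c\in f^{-L}(0)$ write $c_j=f^j(c)$. For a sequence $x=(x_0,\dots,x_{L-1})$ set
$$W_c(x)=\prod_{j<L}Q_{c_j}(x_j).$$
Then $\sum_cW_c=1$ and $\sum_c|W_c|\le(1+Cq)^L$.

Let $\tilde x$ be an orbit of $f$ with $|x_j-\tilde x_j|\le\gamma\le q_0$. Iterating (5.6) gives, for $0\le j\le l\le L$ and every $z$,
$$\sum_{c\in f^{-(l-j)}(z)}|c-\tilde x_j|\prod_{i=j}^{l-1}|Q_{f^{i-j}(c)}(x_i)|\le C\rho^{l-j}+C\gamma^m(1+Cq)^L.\tag{5.8}$$
Decrease $q_0$ so that $(1+Cq_0)^A\le e$, with the constant of (5.6). This fixes $q_0$.

The next lemma supplies the factor $h^d$ in the variance of a local average of bandwidth $h$.

**Lemma 4.** *Suppose that $\sigma\le\sigma_0$, $L\ge2$ and $L\delta_1\le1$. For every Lipschitz function $\varphi\ge0$,*
$$E_\theta\sum_{c\in f^{-L}(0)}\varphi(c)\prod_{j=2}^{L-1}|\psi_{c_j}(Y_j)|\le C(1+Cq)^L\Big(\int\varphi+\rho^L\|\varphi\|_{\rm Lip}\Big).$$

**Proof.** Fix $c$. Set $P_0=P_1=1$, and $P_j=\chi_{c_j}+Cq$ for $j\ge2$. Define $I_0=1$ and
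$$I_{j+1}(z)=\sum_{x\in\theta^{-1}(z)}P_j(x)\frac{Jf(c_j)}{J\theta(x)}I_j(x).$$
By Lemma 3(iii) and a change of variables, the expected product belonging to $c$ is at most $C\int I_L\big/Jf^L(c)$.

Suppose that $j\ge2$ and $I_j(x)\le b_je^{K|x-c_j|}$. Put $u=|z-c_{j+1}|$. Every $x\in\theta^{-1}(z)$ with $\chi_{c_j}(x)>0$ satisfies $|x-c_j|\le\rho_1(u+\delta)$. There is at most one such $x$ if $u+\delta<\eta/2$, and there are never more than $M^d$. Hence their number and each of their Jacobian ratios are at most $e^{K_1(u+\delta_1)}$, with $K_1$ depending only on $d,\lambda,M$.

Take $K=2K_1/(1-\rho_1)$. The terms containing $\chi_{c_j}$ then contribute at most $b_je^{Ku+C\delta_1}$ to $I_{j+1}(z)$, and the others at most $Cqb_j$. So one may take $b_{j+1}=b_je^{C\delta_1}(1+Cq)$. Since $I_2\le C$, it follows that $I_L\le C(1+Cq)^L$.

Finally, $\sum_c\varphi(c)/Jf^L(c)=\mathcal L_f^L\varphi(0)$, and (5.2) completes the proof. ∎

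**The local average.** Let $S(u)$ have coordinates $\sin(2\pi u_i)/(2\pi)$. Given $f$, $\delta$ and a point $\xi\in\mathbb T$, set
$$h=\kappa\delta^{1/p},\qquad L=\lceil A\log(1/h)\rceil,\qquad\varphi(x)=(1-|x-\xi|/h)_+,$$
where $\kappa$ is chosen below. Define
$$v_c(x)=S(x_1-f(c))-Df(c)S(x_0-c),\qquad\Phi(x)=\sum_{c\in f^{-L}(0)}\varphi(c)v_c(x)W_c(x).$$
Write $E_\theta\Phi$ for the expectation of $\Phi(X_0,\dots,X_{L-1})$ when the true map is $\theta$.

**Lemma 5.** *There are $\kappa\in(0,1/(12M')]$ and $\delta_0\in(0,1/12)$ such that, whenever $\theta,f\in\mathcal F$, $\xi\in\mathbb T$ and $\|\theta-f\|_\infty\le\delta\le\delta_0$,*
$$\Big|\frac{E_\theta\Phi-E_f\Phi}{\int\varphi\pi_f}-\Delta(\xi)\Big|\le\frac\delta{20}.$$

**Proof.** Fix $\kappa$ and let $\delta$ be small. Then $\delta\le h$, $\rho^L\le h^{d+3}$, and the factor $(1+Cq)^L$ in (5.8) is at most $C/h$.

Apply Lemma 1 with $N=\lceil A\log(1/\delta)\rceil\ge L$, and put $x_j=X_j$ and $\tilde x_j=f^jH(X_0)$. Set $g(c)=\varphi(c)[v_c(x)-v_c(\tilde x)]$. Then
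$$\Phi(x)=\sum_cg(c)W_c(x)+\sum_c\varphi(c)v_c(\tilde x)[W_c(x)-W_c(\tilde x)]+\Phi(\tilde x).\tag{5.9}$$

*First term.* The Lipschitz constant of $g$ is at most $C\delta/h$. By (5.8), the first term differs from $g(\tilde x_0)$ by at most
$$C(\delta/h)(\rho^L+\delta^m/h)\le C\delta h^{d+1}.$$
Now $x_1-\tilde x_1=\Delta(x_0)+Df(\tilde x_0)(x_0-\tilde x_0)+O(\delta^2)$ and $S(u)=u+O(|u|^3)$. Hence
$$|g(\tilde x_0)-\varphi(\tilde x_0)\Delta(\xi)|\le C\varphi(\tilde x_0)(h\delta_1+\delta^2),\qquad h\delta_1=\kappa M'\delta.$$

*Second term.* Note that $|v_c(\tilde x)|\le C|c-\tilde x_0|$ and
$$W_c(x)-W_c(\tilde x)=\sum_{j<L}\Big(\prod_{i<j}Q_{c_i}(\tilde x_i)\Big)\big[Q_{c_j}(x_j)-Q_{c_j}(\tilde x_j)\big]\prod_{i>j}Q_{c_i}(x_i).$$
In the $j$th summand, first sum over $c_0,\dots,c_{j-1}$ by (5.8) with $\gamma=0$. Next sum over $c_j$ by (5.7), and then over the remaining points by (5.6) and (5.8). The second term is thus at most
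$$C\delta\sum_{j<L}\rho^j(\rho^{L-j-1}+\delta^{m-1}/h)\le C\delta h^{d+1}.$$

*Third term.* This is a function of $\tilde x_0$ alone, bounded by $C\rho^L$ according to (5.8). Its integral against $\pi_f$ is $E_f\Phi$. By Lemma 1,
$$|E_\theta\Phi(\tilde x)-E_f\Phi|\le Ch^{d+3}\delta_1\log(1/\delta)=o(\delta h^d).$$

Lemma 1 also gives $E_\theta\varphi(\tilde x_0)=(1+o(1))\int\varphi\pi_f$, and this integral is of exact order $h^d$. The quantity to be bounded is therefore at most $C\kappa M'\delta+o(\delta)$, uniformly in $\theta,f,\xi$. Choose first $\kappa$ and then $\delta_0$. ∎

**Proof of Theorem 1.** The unbiased version of $\Phi$ has the form
$$G(y)=\sum_c\varphi(c)\,v_c^*(y_0,y_1)\prod_{j=2}^{L-1}\psi_{c_j}(y_j),\qquad|v_c^*|\le C'.$$
Hence $|G|\le b=C'B^L\le C'h^{-A\log B}$. If $\sigma>\sigma_0$, take $v=b^2$. If $\sigma\le\sigma_0$, Lemma 4 gives $E_\theta|G|^2\le v=C'h^{d-Cq}$.

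Put $\alpha=\delta\int\varphi\pi_f/(20\sqrt d)$, which is of exact order $h^{p+d}$. In both cases
$$\min(\alpha^2/v,\alpha/b)\ge h^{2p+d+\beta_0}/C',\tag{5.10}$$
where $\beta_0=Cq$ for $\sigma\le\sigma_0$ and $\beta_0=d+2A\log B$ otherwise. The normal tail bound and Lemma 3(iii) allow $K_0,k_0$ to be chosen, depending only on $d,\lambda,M$, so that $\beta(\sigma)\ge2\beta_0$ for all $\sigma$.

Enumerate a countable dense subset $\mathcal F_0$ of $\mathcal F$. Divide the observations into $\lceil\log_2n\rceil+1$ consecutive blocks of nearly equal length, to be used from last to first.

*Initial estimate.* The class $\mathcal F$ is compact in the supremum metric. The Fourier coefficients of the law of $(Y_0,Y_1)$ are continuous in $\theta$ by Lemma 1. They determine the law of $(X_0,\theta(X_0))$, and hence $\theta$. By compactness there are finitely many coefficients and a $\gamma_0>0$ such that any two maps at distance at least $\delta_0$ differ by more than $\gamma_0$ in one of them.

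By Lemma 2, the last block estimates these coefficients within $\gamma_0/4$, except with probability $O(1/n)$. Let $f_0$ be the first member of $\mathcal F_0$ matching the estimates within $\gamma_0/2$, or a fixed member if there is none. Outside the exceptional event, $\|f_0-\theta\|_\infty\le\delta_0$.

*Improvement.* Given $f=f_i$, put $\delta=2^{-i}\delta_0$. If $\delta\le n^{-r}$, stop and set $\hat\theta_n=f_i$. Otherwise take a grid of at most $Ch^{-d}$ points that comes within $h$ of every point of $\mathbb T$. At each grid point compute, from the next block,
$$\tilde\theta(\xi)=f(\xi)+\frac{\bar G-E_f\Phi}{\int\varphi\pi_f}.$$
Here $\bar G$ is a spaced average as in Lemma 2, with $n'\ge n/(C'\log^2n)$ terms. Let $f_{i+1}$ be the first member of $\mathcal F_0$ that is within $2\delta$ of $f$ everywhere and within $\delta/8$ of $\tilde\theta$ on the grid. If there is none, keep $f$.

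Suppose that $\|f-\theta\|_\infty\le\delta$. Since $h\ge\kappa n^{-1/(2p+d+\beta)}$ and $\beta>\beta_0$, the exponent in (5.5) exceeds a fixed positive power of $n$ for large $n$, by (5.10). With Lemma 5, this shows that $|\tilde\theta-\theta|\le\delta/10$ on the whole grid, except with conditional probability $O(n^{-2})$.

On that event a qualifying $f_{i+1}$ exists, and it is within $3\delta$ of $\theta$. By (5.3),
$$\|f_{i+1}-\theta\|_\infty\le\delta/10+\delta/8+3h\delta_1\le\delta/2.$$
Summing the failure probabilities over the stages proves the theorem. ∎

Both lower bounds depend on the next lemma. Let $b_1,b_2,\dots\in\{0,1\}^d$ and $U_t=\sum_{i\ge0}2^{-i-1}b_{t+i}$. Under $P_0$, all digits are independent and fair, and $Y_t=U_t+\varepsilon_t\pmod1$. This is the model for the doubling map.

Let $\mu_t=\mu(b_t,\dots,b_{t+w-1})\in\mathbf R^d$ and $a_t=a(b_{t+1},\dots,b_{t+w-1})\in\mathbf R$, with $a=0$ unless $d=1$. When $d=1$ set $s_t=1-2b_t$; otherwise set $s_t=0$. Under $P$, the digits have density $\prod_{t\le n}(1+s_ta_t)$ with respect to the fair law, and $Y_t=U_t+\mu_t+\varepsilon_t\pmod 1$.

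Finally, erase each digit independently with probability $\omega=2\beta_1(\sigma)$. Let $\mathcal E$ record the positions and values of the surviving digits.

**Lemma 6.** *Suppose that $|a|,|\mu|\le\zeta$ and $w\zeta\le1/2$. The Kullback–Leibler divergence of the law of $(Y_1,\dots,Y_n)$ under $P$ from its law under $P_0$ is at most $C'n(\Sigma+w\zeta^3)$, where*
$$\Sigma=E_0|E_0(a_1\mid\mathcal E)|^2+E_0|E_0(\mu_1\mid\mathcal E)|^2.$$

**Proof.** Write $\varepsilon_t=\varepsilon_t'+\sum_{i\ge0}\varepsilon_{ti}$, with independent normal summands whose coordinate variances are $\sigma^2/2$ and $2^{-i-2}\sigma^2$. The observations are functions of the variables $Y_t'=\mu_t+\varepsilon'_t$ and $2^{-i-1}b_{t+i}+\varepsilon_{ti}$.

The coordinates of the second kind that involve a given digit have one of two normal laws. The squared standardized distance between these laws is at most $\sum_i2^{-i}/\sigma^2=2/\sigma^2$, so they share a component of mass $\omega$. These coordinates can therefore be simulated from $\mathcal E$, in the same way under $P$ and $P_0$. It suffices to bound the divergence for $(\mathcal E,Y')$.

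That divergence is at most the logarithm of the second moment of the likelihood ratio under $P_0$. The second moment equals
$$E_0\prod_{t\le n}(1+s_ta_t)(1+s_t'a_t')\exp(2\sigma^{-2}\mu_t\cdot\mu_t'),\tag{5.11}$$
where primes refer to a conditionally independent copy $b'$ of $b$ given $\mathcal E$. The pairs $(b_t,b'_t)$ are independent, and for $d=1$ one has $E_0s_ts_t'=1-\omega$. Thus (5.11) equals $\tilde E\exp\sum_tD_t$, where
$$D_t=\log\{1+(1-\omega)a_ta_t'\}+2\sigma^{-2}\mu_t\cdot\mu'_t.$$
Under $\tilde E$, the pair at time $t\le n$, given later pairs, has relative density
$$\frac{(1+s_ta_t)(1+s_t'a_t')}{1+(1-\omega)a_ta_t'}=1+O(\zeta).$$

Now $|D_t|\le C'\zeta^2$ and $E_0D_t\le C'\Sigma$. Given the pairs from time $t+w$ on, the law of the preceding $w$ pairs is within $Cw\zeta$ in total variation of its law under $P_0$. The conditional mean of $e^{wD_t}$ is therefore at most $1+C'w(\Sigma+w\zeta^3)$. Apply Hölder's inequality over the residue classes of $t$ modulo $w$, and condition successively within each class. ∎

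**Proof of Theorem 2.** Let $k$ be the least integer with $2^{k(2p+d+\beta_1)}\ge n$. Set $\zeta=\kappa_12^{-kp}$, where $\kappa_1$ is a small constant. Fix a nonzero smooth function $g_0$ with compact support in $(0,1)^d$ and $0\le g_0\le1$. For independent fair signs $\tau_j$, $j\in\{0,\dots,2^k-1\}^d$, define on $\mathbb T$
$$g_\tau(u)=\zeta\sum_j\tau_jg_0(2^ku-j)e_1,\qquad H_\tau(u)=u+g_\tau(u),\qquad\theta_\tau(x)=H_\tau(2H_\tau^{-1}(x)),$$
where $e_1$ is the first coordinate vector.

With $u=H_\tau^{-1}(x)$, one has $\theta_\tau(x)-2x=g_\tau(2u)-2g_\tau(u)$. The Hölder norm of order $p$ of $g_\tau$ is $O(\kappa_1)$, so $\theta_\tau\in\mathcal F$ for small $\kappa_1$. Replacing $u$ by $x$ changes the last expression by $o(\zeta)$. Since $\|g(2\,\cdot)-2g\|_1\ge\|g\|_1$ for periodic $g$,
$$\|\theta_\tau-\theta_{\tau'}\|_1\ge2\zeta\|g_0\|_1\,2^{-kd}\#\{j:\tau_j\ne\tau'_j\}-o(\zeta).\tag{5.12}$$

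The stationary series for $\theta_\tau$ is $X_t=U_t+g_\tau(U_t)$. Let $\bar U_t$ be $U_t$ truncated to $w=k+\lceil\log_2n\rceil$ digits. Replacing $g_\tau(U_t)$ by $\mu_t=g_\tau(\bar U_t)$ changes the law of the data by $o(1)$ in total variation, uniformly in $\tau$.

Apply Lemma 6 with $a=0$. Here $\Sigma=E_0\mu_1\cdot\mu_1'$. After averaging over $\tau$, this product vanishes unless $b$ and $b'$ share their first $k$ digit vectors. The average of $\Sigma$ is thus at most
$$\zeta^2(1-\omega/2)^{kd}\le\zeta^22^{-k\beta_1}.$$
Also $w\zeta=o(2^{-k\beta_1})$. In the truncated model, the mutual information between $\tau$ and the data is therefore at most $C'\kappa_1^22^{kd}$.

This information dominates the sum of the informations about the independent signs. For small $\kappa_1$, Fano's inequality shows that any estimator misclassifies an expected fraction at least $1/3$ of the signs. In the original model the fraction is at least $1/4$ for large $n$. Apply this to the $\hat\tau$ minimizing $\|\hat\theta_n-\theta_{\hat\tau}\|_1$. By (5.12), the average risk of $\hat\theta_n$ is at least a positive multiple of $\zeta$. ∎

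For Theorem 3, the variance must stay bounded as the number of lags grows. Let $d=1$, $\delta=n^{-1/3}$ and $L=N=\lceil2\log n/\log(1/\rho)\rceil$, and let $H$ be as in Lemma 1. Set
$$G^l\varphi(y)=\sum_{c\in f^{-l}(0)}\varphi(c)\prod_{j<l}\psi_{c_j}(y_j).$$

**Lemma 7.** *There is a $\sigma_1\in(0,\sigma_0]$, depending only on $\lambda,M$, for which the following holds when $\sigma\le\sigma_1$, $\|\theta-f\|_\infty\le\delta$ and $n$ is large. For an arc $\mathcal A$, let $\hat P(\mathcal A)$ be the average of $G^L1_{\mathcal A}(Y_t,\dots,Y_{t+L-1})$ over $\lfloor n/4\rfloor$ consecutive times $t\le s-n/20$. Then*
$$E\big[\{\hat P(\mathcal A)-P(H(X_0)\in\mathcal A)\}^2\mid\mathcal G_s\big]\le C'/n.$$

**Proof.** *Bias.* Take $\sigma_1$ so small that $(1+Cq)^L\le Cn^{0.1}$. The density of $H(X_0)$ is at most $C$. Distinguish whether or not $H(X_0)$ is within $n^{-0.6}$ of an endpoint of $\mathcal A$. By (5.8), with $m=4$,
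$$|EG^L1_{\mathcal A}-P(H(X_0)\in\mathcal A)|\le Cn^{0.1-0.6}+Cn^{0.6}(n^{-2}+n^{0.1-4/3})\le Cn^{-1/2}.$$

*Influence of distant lags.* Let $\varphi_0=\varphi$ be Lipschitz, and define
$$\varphi_{j+1}(z)=\sum_{c\in f^{-1}(z)}\psi_c(Y_j)\varphi_j(c),\qquad\Lambda_j=\operatorname*{ess\,sup}_z|\varphi_j'(z)|e^{-K|z-X_j|}.$$
Then $G^l\varphi=\varphi_l(0)$. Since $\sum_c\psi_c=1$,
$$\varphi_{j+1}'(z)=\sum_c\psi_c(Y_j)\frac{\varphi_j'(c)}{f'(c)}+\sum_c\partial_z\psi_c(Y_j)\,[\varphi_j(c)-\varphi_j(X_j)].$$
In particular, $\Lambda_{j+1}\le Ce^K\Lambda_j$. By Lemma 3(iii), replacing $\psi_c$ by $\chi_c^0$ changes the right side by at most $Cqe^K\Lambda_j$.

Suppose that $|\varepsilon_j|\le r_1$ and $\delta\le r_1$, where $(M+1)r_1\le\eta/8$. Put $u=|z-X_{j+1}|$, so that $|f(Y_j)-z|\le u+(M+1)r_1$. After the replacement, Lemma 3(i) shows that only points with $|c-X_j|\le\rho_1u+(M+2)r_1$ contribute. It also shows that the second sum vanishes when $u\le\eta/8$. Therefore
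$$\Lambda_{j+1}\le\Big\{e^{K(M+2)r_1}\big(\lambda^{-1}+Ce^{-K(1-\rho_1)\eta/8}\big)+Cqe^K\Big\}\Lambda_j.$$

Choose $K$ large, then $r_1$ small, and then $\sigma_1$ small, so that the factor in braces is at most $\rho_1$ and
$$\rho_1^2+C^2e^{2K}P(|\varepsilon_0|>r_1)\le\rho.$$
Independence of the errors gives $E\Lambda_l^2\le\rho^l\|\varphi'\|_\infty^2$. Since $|G^{l+1}\varphi-G^l\varphi|$ is at most $B$ times the oscillation of $\varphi_l$,
$$E(G^{l+1}\varphi-G^l\varphi)^2\le C\rho^l\|\varphi'\|_\infty^2.\tag{5.13}$$

*Passage to arcs.* Let $\Gamma_l=G^{l+1}1_{\mathcal A}-G^l1_{\mathcal A}$ and $h=\rho^{l/3}$. Write $1_{\mathcal A}$ as its moving average over $[-h,h]$ plus a remainder. The moving average has Lipschitz constant at most $1/h$. The absolute remainder is dominated by a function $\bar\varphi\le1$ with $\int\bar\varphi\le Ch$ and $\|\bar\varphi\|_{\rm Lip}\le C/h$.

Apply (5.13) to the first part. Apply Lemma 4 and the uniform bound $B^{l+1}$ to the second. After decreasing $\sigma_1$,
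$$E\Gamma_l^2\le C\rho^l/h^2+C(1+Cq)^l(h+\rho^l/h)\le C\rho^{l/4}\qquad(0\le l<L).$$

*Variance.* The function $\Gamma_l$ involves $l+1$ observations and is bounded by $2B^{l+1}\le C^{l+1}$. Apply (5.4) to $\Gamma_l$ and $\Gamma_l^2$. Given $\mathcal G_s$, each shift of $\Gamma_l-E\Gamma_l$ used in the average has second moment at most $C'\rho^{l/4}$. For a sufficiently large $C$, the conditional mean of the product of two shifts at lag $k\ge C(l+1)$ is at most $C'\rho^{k/2}$ in absolute value.

The average of these shifts thus has conditional second moment at most $C'(l+1)\rho^{l/4}/n$. Finally, $G^L1_{\mathcal A}=1_{\mathcal A}(0)+\sum_{l<L}\Gamma_l$, and Minkowski's inequality completes the proof. ∎

**Proof of Theorem 3.** Decrease $\sigma_1$ so that $\beta(\sigma)\le1/2$, and hence $r>1/3$. Apply Theorem 1 to the last third of the data. Except with probability $O(1/n)$, this gives an $f\in\mathcal F$ within $\delta=n^{-1/3}$ of $\theta$, and so of degree two. The final estimator is truncated to $[0,2]$, and is set to zero if $f$ has another degree. The exceptional event is therefore negligible.

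Let $z_f$ be the fixed point of the lift $f$. Let $F(z)$ be the integral from $z_f$ to $z$ of the periodic density of $H(X_0)$. By Lemma 1, $F'$ and $H'$ lie between $1/C$ and $C$. The definition of $H$ gives
$$|H(x_\theta)-z_f|+\|f\circ H-H\circ\theta\|_\infty\le C\lambda^{-N}\le Cn^{-2}.$$
Consequently $F=F_\theta\circ H^{-1}+O(n^{-2})$, and
$$\theta^\circ(F(z))=F(f(z))+O(n^{-2}).\tag{5.14}$$

Since $F(z+1)=F(z)+1$, Lemma 7 estimates every value of $F$ with conditional mean square error $O(1/n)$. Let $\hat F_1$ and $\hat F_2$ be these estimates from the middle and first thirds of the data, respectively. For $0\le u\le1$ set
$$\hat z=z_f+\int_{z_f}^{z_f+1}1\{\hat F_1(z)\le u\}\,dz,\qquad\hat\theta_n^\circ(u)=\hat F_2(f(\hat z)).$$
With $z^*=F^{-1}(u)$, Chebyshev's inequality gives, conditionally on the last third,
$$E|\hat z-z^*|\le\int\min\Big(1,\frac{C'}{n(z-z^*)^2}\Big)dz\le C'n^{-1/2}.$$
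Conditionally on the last two thirds, $\hat F_2(f(\hat z))$ differs from $F(f(\hat z))$ by at most $C'n^{-1/2}$ in mean. The function $F\circ f$ is Lipschitz, so (5.14) yields the conclusion. ∎

**Proof of Theorem 4.** Let $g_0$ be smooth and nonzero, with compact support in $(0,1)$ and $|g_0|,|g_0'|\le1$. Let $e_k(x)$ be $-1$ raised to the sum of the first $k$ binary digits of $x\bmod1$. Set
$$\Psi(x)=\zeta2^{-k}e_k(x)\,g_0(2^kx\bmod1),\qquad\theta^{-1}(x)=\tfrac12\{x+(-1)^{\lfloor x\rfloor}\Psi(x)\}.$$
If $\zeta2^{k(p-1)}$ is small, this defines a map $\theta\in\mathcal F_2$ with $\theta(0)=0$. The derivatives of its two inverse branches sum to one. Hence $\pi_\theta=1$, $\theta^\circ=\theta$, and
$$\int_0^1|\theta^\circ(u)-2u|\,du=\int_0^1|\Psi|=\zeta2^{-k}\|g_0\|_1.\tag{5.15}$$

Generate the series backwards from a uniform $X_{n+1}$ with binary digits $b_{n+1},b_{n+2},\dots$. Given the later digits, $b_t$ takes each of its values with probability $\{1+s_t\Psi'(X_{t+1})\}/2$, and
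$$X_t=\tfrac12\{X_{t+1}+b_t+s_t\Psi(X_{t+1})\}.$$
Thus
$$X_t-U_t=\sum_{i=0}^{n-t}2^{-i-1}s_{t+i}\Psi(X_{t+i+1}),\qquad|X_t-U_t|\le\zeta2^{-k}.$$

Let $\bar U_t$ be $U_t$ truncated to $w_0=k+\lceil\log_2n\rceil$ digits, and put
$$a_t=\Psi'(\bar U_{t+1}),\qquad\mu_t=\sum_{i<w_0}2^{-i-1}s_{t+i}\Psi(\bar U_{t+i+1}).$$
For $\zeta\ge1/n$, these differ from $\Psi'(X_{t+1})$ and $X_t-U_t$ by $O(\zeta^2)$. The only exceptions are the last $w_0$ values of $\mu_t$, where the difference is $O(\zeta)$. By the chain rule, the divergence between the true joint law of digits and data and the law $P$ of Lemma 6 is $O(n\zeta^4+w_0\zeta^2)$.

The variable $a_t$, and each summand of $\mu_t$, is the parity of $k$ digits times a function of other digits. Under $P_0$, its conditional mean given $\mathcal E$ vanishes unless all $k$ digits survive. Hence $\Sigma\le2\zeta^2(1-\omega)^k$. By Lemma 6 with $w=2w_0$ and Pinsker's inequality, the squared total variation distance between the data under $\theta$ and under the doubling map is at most
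$$C'\{n\zeta^2(1-\omega)^k+nw_0\zeta^3\}.\tag{5.16}$$

For the first assertion take $k=0$ and $\zeta=\kappa_2n^{-1/2}$. For small $\kappa_2$, (5.16) is eventually below $1/4$.

For the second, note that $1-\omega\le1/\sigma\le2^{-8p}$. Take $\zeta=n^{-0.35}$ and $k=\lfloor(\log_2n)/(20p)\rfloor$. Then $\zeta2^{k(p-1)}\to0$, the bound (5.16) tends to zero, and $\zeta2^{-k}\ge n^{-3/8}$.

In each case the two-point testing bound and (5.15) give the result. ∎

## APPENDIX

The first lemma is classical (Krzyżewski and Szlenk, 1969, for the invariant density). The usual coupling proof, as in Korepanov, Kosloff and Melbourne (2019), is included to exhibit the uniformity of the constants.

**Lemma A.** *Every $f\in\mathcal F$ has a unique invariant probability density, and (5.2) holds with constants depending only on $d,\lambda,M$.*

**Proof.** Let $\mathcal C_a$ be the set of probability densities whose logarithms have Lipschitz constant at most $a$. Their values lie between $e^{-a\sqrt d}$ and $e^{a\sqrt d}$. Pairing preimages by means of the lift shows that $\mathcal L_f\mathcal C_a\subset\mathcal C_{a'}$, where $a'=(a+C)/\lambda$.

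Choose $a$ so that $a'<a$, and put $t=(1-a'/a)e^{-a\sqrt d}$. For $g\in\mathcal C_a$ one then has $\mathcal L_fg=t+(1-t)g_1$ with $g_1\in\mathcal C_a$. By iteration,
$$\|\mathcal L_f^kg-\mathcal L_f^k\tilde g\|_\infty\le(1-t)^ke^{a\sqrt d}\qquad(g,\tilde g\in\mathcal C_a).$$
So $\mathcal L_f^kg$ converges geometrically to an invariant $\pi_f\in\mathcal C_a$.

A Lipschitz function $g$ becomes a multiple of a member of $\mathcal C_a$ on adding a constant of order $\|g\|_{\rm Lip}$. This proves (5.2). Uniqueness follows because Lipschitz functions are dense in $L^1$ and $\mathcal L_f$ is an $L^1$ contraction. ∎

**Lemma B.** *Let $Z\subset\mathbb T$ consist of at most $M^d$ points, any two at least $\eta$ apart. There is a linear operator $\mathcal I_Z$ such that $\mathcal I_Zg$ is a trigonometric polynomial of degree at most $C$ whose derivatives of order less than $m$ agree with those of $g$ on $Z$. Its coefficients are linear combinations of these derivatives. The multipliers, and their first derivatives with respect to the points of $Z$, are bounded by $C$.*

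**Proof.** For $c\in Z$ set
$$\Pi_c(x)=\prod_{c'\in Z\setminus\{c\}}\Big(\sum_{i=1}^d\sin^2\pi(x_i-c_i')\Big)^m.$$
This trigonometric polynomial vanishes to order $2m$ at the other points of $Z$, and $\Pi_c(c)\ge1/C$. The components of $S(x-c)$ are smooth coordinates near $c$. Let $T_c$ be the Taylor polynomial of degree $m-1$ of $g/\Pi_c$ in these coordinates. Then
$$\mathcal I_Zg(x)=\sum_{c\in Z}\Pi_c(x)\,T_c(S(x-c))$$
has the required properties. ∎
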